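# Long-Time Stability of Systematic Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Systematic resampling decides which of $N$ particles terminate and which branch by using shifted copies of a single uniform variable. It is a standard choice in sequential Monte Carlo. However, one step can incur an error that does not vanish as $N$ grows, so the usual long-time theory does not cover it. We prove that the unmodified algorithm, with no sorting or shuffling, is nevertheless stable.

We first obtain a finite-sample concentration bound for every model with bounded potentials. Under the classical mixing condition, the mean squared filtering error is $O(\log N/N)$ uniformly in time, and $O(T\log T)$ particles keep the relative variance of a $T$-step likelihood estimate bounded. When the weights also have a density component, both logarithms disappear, and particle Gibbs with conditional systematic resampling contracts in total variation by a factor $O(T/N)$. These last rates match those known for multinomial resampling.

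## 1 Introduction and related work

Sequential Monte Carlo (SMC) is a basic tool of probabilistic inference (Gordon et al., 1993; Del Moral, 2004). It represents a sequence of distributions by $N$ particles, which are repeatedly moved, weighted and *resampled*. It underlies particle MCMC (Andrieu et al., 2010), variational training of sequence models (Naesseth et al., 2018) and reward-guided generation (Shekhar et al., 2026).

Three guarantees explain why SMC works on long sequences. For mixing models with multinomial resampling:

1. The filtering error is bounded uniformly in time (Del Moral and Guionnet, 2001).
2. Taking $N$ proportional to the horizon $T$ controls the relative variance of the likelihood estimate (Cérou et al., 2011).
3. The same scaling makes particle Gibbs uniformly ergodic at a rate independent of $T$ (Lindsten et al., 2015; Andrieu et al., 2018).

Practitioners often prefer *systematic resampling* (Madow and Madow, 1944; Carpenter et al., 1999), which is simple and performs well empirically. Its dependence structure defeats the usual proofs. Douc et al. (2005) exhibit an ordering of the particles for which its conditional variance does not tend to zero, and judge its theoretical study likely to be very hard. Gerber et al. (2019) show that its offspring counts are not negatively associated and that it is inconsistent on general inputs.

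Positive results address nearby settings. Gerber et al. (2019) recover consistency by sorting along a Hilbert curve. Chopin et al. (2022) study a reordered version with $N$ fixed and weakly informative weights. Flenghi and Jourdain (2023) prove a central limit theorem for one step of the stratified scheme. Kim and Barke (2026) control the variance of systematic resampling through an extra assumption on the particle order. Chopin and Singh (2015) introduce particle Gibbs with systematic resampling, but the ergodicity bounds above concern the multinomial version.

**Do the three long-time guarantees hold for systematic resampling as it is actually run?** We show that they do, with the multinomial rates when the weights have a density component and with explicit losses otherwise. To our knowledge, none of the three was previously available for this algorithm. The central observation is that systematic resampling preserves the left-to-right order of families. Its error therefore splits into sums that behave like martingales in the *particle index*, some read from the left and some from the right.

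**Sec. 2** fixes the model. **Sec. 3** defines the algorithm, states the filtering bounds and sketches the argument. **Sec. 4** treats likelihood estimation and particle Gibbs. Complete proofs are in **App. A**.

## 2 Feynman–Kac models and particle filters

### 2.1 Filtering distributions and likelihoods

A model consists of standard Borel spaces $E_t$, an initial law $\eta_0$, Markov kernels $M_t$ from $E_{t-1}$ to $E_t$, and measurable *potentials* $G_t:E_t\to[0,1]$. Any bounded nonnegative potential can be rescaled to this range. Put
$$Q_tf=G_{t-1}M_tf,\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad \gamma_t=\eta_0Q_{0,t},$$
with $Q_{t,t}$ the identity. The *likelihood* is $Z_t=\gamma_t(1)$, assumed positive, and the *prediction filter* is $\eta_t=\gamma_t/Z_t$. The posterior over paths of length $T$ is
$$\pi(dx_{0:T-1})=\frac1{Z_T}\,\eta_0(dx_0)\prod_{t=1}^{T-1}M_t(x_{t-1},dx_t)\prod_{t=0}^{T-1}G_t(x_t).$$
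We write $\|f\|$ for the supremum norm and $\operatorname{osc}f=\sup f-\inf f$.

Two conditions will appear.

**(M) Mixing.** There are $\kappa\ge1$ and $m\ge1$ such that, for all $t,x,y$,
$$G_t\ge1/\kappa,\qquad M_{t+1}\cdots M_{t+m}(x,\cdot)\le\kappa\,M_{t+1}\cdots M_{t+m}(y,\cdot).$$

**(S) Spread-out weights.** There is $\alpha>0$ with the following property. Whenever $X\sim M_t(x,\cdot)$, or $t=0$ and $X\sim\eta_0$, the law of $G_t(X)$ dominates $\alpha\,\mathrm{Unif}(J)$ for some interval $J$ of length $\alpha$.

Condition (M) is the classical assumption in the multinomial theory and allows discrete state spaces. Both conditions hold, for example, for a time-homogeneous model on a torus with a positive continuous transition density and a positive nonconstant $C^1$ potential.

### 2.2 Particle filters

Fix $N\ge2$ and draw $X_0^1,\dots,X_0^N$ independently from $\eta_0$. At time $t$, a resampling scheme selects parents $\hat X_t^1,\dots,\hat X_t^N$ from the current particles. The next states are drawn independently as $X_{t+1}^j\sim M_{t+1}(\hat X_t^j,\cdot)$. The estimators are
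$$\eta_t^N=\frac1N\sum_i\delta_{X_t^i},\qquad b_t=\eta_t^N(G_t),\qquad Z_t^N=\prod_{s<t}b_s,\qquad \gamma_t^N=Z_t^N\eta_t^N.$$

## 3 Systematic resampling and coupled termination

**Definition 3.1 (Systematic resampling).** Let $S_t^i=\sum_{l\le i}G_t(X_t^l)$ and draw $U_t\sim\mathrm{Unif}(0,1)$. Set
$$K_t^i=\#\{1\le j\le N:(j-1+U_t)b_t<S_t^i\}.$$
Particle $i$ is the parent of the particles labelled $K_t^{i-1}+1,\dots,K_t^i$. If $b_t=0$, set $K_t^i=i$.

Suppose $b_t>0$, drop the time index, and write $\{\cdot\}$ for the fractional part. Let $w^i=G(X^i)/b$ and $\theta^i=\{U-S^{i-1}/b\}$. Since $K^i=\lceil S^i/b-U\rceil$, particle $i$ has $w^i+\Delta^i$ children, where
$$\Delta^i=\Delta(\theta^i,w^i),\qquad \Delta(\theta,w)=\{\theta-w\}-\{\theta\}. \tag{1}$$
In particular, a particle with $w^i<1$ terminates exactly when $\theta^i\ge w^i$. Each $\theta^i$ is marginally uniform, so the scheme is unbiased. Given the weights, however, any one of these variables determines all the others.

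### 3.1 Theoretical results

Our first result needs neither (M) nor (S).

**Theorem 3.2 (Concentration for every model).** *There is an absolute constant $C$ such that, for every model, $t\ge1$, $\|f\|\le1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\eta_t^N(f)-\eta_t(f)|\le\frac{C\,t^{5/2}}{Z_t}\sqrt{\frac{\log(Nt/\delta)}N}.$$

This includes deterministic dynamics, discrete states and indicator potentials. Mixing removes the dependence on $t$.

From now on, $C$ and $\rho\in(0,1)$ depend only on the constants in the conditions assumed, and may change between lines. We set
$$\lambda_N=\log N\ \text{ under (M)},\qquad \lambda_N=1\ \text{ under (M) and (S)}.$$

**Theorem 3.3 (Systematic resampling is stable).** *Assume (M) and let $\|f\|\le1$. Then*
$$\sup_{t\ge0}\mathbb E|\eta_t^N(f)-\eta_t(f)|^2\le\frac{C\lambda_N}N.$$
*Moreover, for every $t$ and $\delta\in(0,1)$, the error is at most $C\sqrt{\log(N/\delta)/N}$ with probability at least $1-\delta$.*

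The order $1/N$ cannot be improved, since it is already attained at time $0$.

#### 3.1.1 Proof sketch

The resampling error is a sum of terms $f(X_t^i)(r^i-r^{i-1})$, where $r^i$ is a bounded rounding remainder. Write $f(X_t^i)$ as a sum of innovations along the particle's ancestry. The descendants of any ancestor are consecutive, so the remainders telescope over its family. Each innovation is then multiplied by just two remainders, one at each edge of that family.

If the offsets and spacings were fixed in advance, the left remainder would depend only on families further left, and the right remainder only on families further right. We would have two martingales, in the spirit of the forward–backward decomposition of Lyons and Zheng (1988). The spacing $b_t$ does depend on the whole population. But $O(\log N)$ bits per generation suffice to reproduce the genealogy exactly with high probability, and a union bound pays for those bits. Under (M), older innovations decay geometrically.

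Under (S) we handle $b_t$ differently. Two particles cut the cyclic order into two arcs. We pair weights from opposite arcs and condition on each pair's sum, so that the two weights move in opposite directions, like antithetic variates (Hammersley and Morton, 1956). This fixes $b_t$ while leaving the relative shift of the two particles almost uniform. Their offspring counts consequently decorrelate exponentially in their distance.

## 4 Applications

### 4.1 Likelihood estimation and variational SMC

Let $q^N$ be the law of the ancestral path of one particle at time $T-1$, selected with probability proportional to $G_{T-1}$.

**Theorem 4.1 (Likelihood error over long horizons).** *Under (M), for all $T\ge1$,*
$$\mathbb E\Big[\big(Z_T^N/Z_T\big)^2\Big]\le\exp\Big(\frac{CT\lambda_N}N\Big),$$
$$\mathrm{KL}(q^N\,\|\,\pi)\le\log Z_T-\mathbb E\log Z_T^N\le\frac{CT\lambda_N}N.$$

Thus $O(T\log T)$ particles keep the relative variance and the variational gap bounded, and $O(T)$ suffice under (S). The exponent $T/N$ is unavoidable. If $M_t(x,\cdot)=\eta_0$ and $G_t=G$, the second moment equals $(1+v/N)^T$, where $v$ is the relative variance of $G$.

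### 4.2 Particle Gibbs

The following is the conditional systematic sampler of Chopin and Singh (2015), written without their cyclic relabelling of the particles.

**Definition 4.2 (Conditional filter).** Given a reference path $x_{0:T-1}$, draw $k_0$ uniformly from $\{1,\dots,N\}$. Run the filter with three changes.

- The particle labelled $k_t$ is *pinned* to $x_t$.
- The offset $U_t$ is drawn with density $1+\Delta_t^{k_t}/w_t^{k_t}$, proportional to the number of children of the pinned particle.
- The label $k_{t+1}$ is uniform among those children.

At time $T-1$, select a particle with probability proportional to $G_{T-1}$. Let $P(x,\cdot)$ be the law of its ancestral path.

**Theorem 4.3 (Uniform ergodicity).** *Under (M), $P$ leaves $\pi$ invariant and*
$$\sup_x\|P^n(x,\cdot)-\pi\|_{\rm TV}\le\beta^n,\qquad \beta=C\,T^{5/2}\sqrt{\frac{\log(NT)}N}.$$
*If (S) also holds, one may take $\beta=CT/N$.*

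Polynomially many particles therefore give a constant mixing time for every mixing model. With spread-out weights, linearly many suffice.

## 5 Conclusion

Systematic resampling can fail on a prescribed ordering of the particles, but the filter is unlikely to produce such an ordering. We have quantified this at finite $N$ and over arbitrarily long horizons. The result is time-uniform accuracy, controlled likelihood estimates and uniformly ergodic particle Gibbs, with no change to the algorithm.

## 6 Broader impacts and limitations

This work is theoretical, and its **impact** is to justify a method already in wide use.

There are several **limitations**. Without (S), we do not know whether the factor $\log N$ is necessary. In that case our particle Gibbs bound needs $N$ of order $T^5\log T$, which we do not expect to be sharp. Condition (M) excludes many non-compact models, as it does in the classical theory. We resample at every step. Finally, we match the multinomial rates but make no claim of better constants.

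## A Appendix: long-time stability of systematic resampling

### A.1 On the local errors

This subsection applies to both the ordinary and the conditional filter. Let $\mathcal H_t$ contain everything drawn before the time-$t$ states, including their parents and $k_t$. Given $\mathcal H_t$, those states are independent. Interpret $M_0f$ as the constant $\eta_0(f)$.

Define the remainders $r_t^i=b_tK_t^i-S_t^i$. They satisfy $|r_t^i|\le b_t\le1$ and $r_t^0=r_t^N=0$. The *resampling* and *mutation* errors are
$$R_t(f)=\frac1N\sum_i f(X_t^i)(r_t^i-r_t^{i-1}),\qquad D_t(f)=\frac1N\sum_i\big[f(X_t^i)-M_tf(\hat X_{t-1}^i)\big].$$
By definition,
$$\frac{b_t}N\sum_j f(\hat X_t^j)=\eta_t^N(G_tf)+R_t(f). \tag{2}$$
Hence
$$L_{t+1}(f):=b_t\eta_{t+1}^N(f)-\eta_t^N(Q_{t+1}f)=R_t(M_{t+1}f)+b_tD_{t+1}(f). \tag{3}$$
Set $L_0=D_0$. Multiplying (3) by $Z_t^N$ and telescoping gives
$$\gamma_t^N(f)-\gamma_t(f)=\sum_{s=0}^tZ_s^ND_s(Q_{s,t}f)+\sum_{s=0}^{t-1}Z_s^NR_s(M_{s+1}Q_{s+1,t}f). \tag{4}$$
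Hoeffding's inequality, with the pinned term bounded separately, gives for $q\ge1$
$$\mathbb E\big[|D_t(f)|^q\mid\mathcal H_t\big]^{1/q}\le C\|f\|\sqrt{q/N},\qquad \big|\mathbb E[D_t(f)\mid\mathcal H_t]\big|\le2\|f\|/N. \tag{5}$$
In the ordinary filter, $D_t(f)$ and $R_t(f)$ both have mean zero given $\mathcal H_t$. In the conditional filter with $G_t\ge1/\kappa$, the density of $U_t$ is at most $1+\kappa$.

We also need three standard consequences of (M) (Del Moral, 2004). With $h_{s,t}=Q_{s,t}1$,
$$\sup h_{s,t}\le C\inf h_{s,t},\qquad \operatorname{osc}\frac{Q_{s,t}f}{h_{s,t}}\le C\rho^{t-s}\|f\|,\qquad \operatorname{osc}(M_{s+1}\cdots M_tf)\le C\rho^{t-s}\|f\|. \tag{6}$$
Indeed, any two rows of $Q_{s,s+m}$ are comparable within a factor $\kappa^{m+1}$. This proves the first bound for $t-s\ge m$, and otherwise $h_{s,t}\in[\kappa^{-m},1]$. The Markov kernels $Q_{s,s+m}(x,dz)h_{s+m,t}(z)/h_{s,t}(x)$ then have rows comparable within $\kappa^{2m+2}$. Each contracts oscillations by a factor $1-\kappa^{-2m-2}$, which proves the second bound. The third follows in the same way from (M).

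The bounds claimed under (M) hold for $N<\kappa$ on enlarging $C$. We therefore assume $N\ge\kappa$ whenever (M) is in force.

### A.2 Reading the population from both ends

Fix $t$ and a bounded $f$. For $0\le s\le t$, put
$$f_s=M_{s+1}\cdots M_tf,\qquad \xi_s^i=f_s(X_s^i)-M_sf_s(\hat X_{s-1}^i).$$
Then $|\xi_s^i|\le\operatorname{osc}f_s$. Moreover, $f(X_t^j)$ equals $\eta_0(f_0)$ plus the sum of the $\xi$'s along the ancestral line of particle $j$.

Resampling preserves order. The time-$t$ descendants of particles $1,\dots,i$ at time $s$ therefore form an initial segment $1,\dots,n_{s,t}(i)$. The increments of $r_t$ telescope over each family, and the constant $\eta_0(f_0)$ contributes nothing. Thus
$$NR_t(f)=\sum_{s=0}^t(B_{s,t}-F_{s,t}), \tag{7}$$
where
$$F_{s,t}=\sum_i\xi_s^i\,r_t^{n_{s,t}(i-1)},\qquad B_{s,t}=\sum_i\xi_s^i\,r_t^{n_{s,t}(i)}.$$

**Lemma A.1.** *Let $\ell=t-s+1$ and $y>0$. For an absolute constant $C$,*
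$$\mathbb P\Big(|F_{s,t}|+|B_{s,t}|>C\operatorname{osc}(f_s)\sqrt{N\ell\,(y+\log(N\ell))},\ \ \min_{s\le\tau\le t}b_\tau\ge\tfrac1N\ \Big|\ \mathcal H_s\Big)\le e^{-y}.$$
*This holds for every ordinary filter, and for the conditional filter if all potentials are at least $1/\kappa$ and $N\ge\kappa$.*

*Proof.* Work conditionally on $\mathcal H_s$. Realise each unpinned state as $X_\tau^j=\Psi_\tau(\hat X_{\tau-1}^j,V_\tau^j)$, where the maps $\Psi_\tau$ are measurable and the $V_\tau^j$ are independent uniform variables.

*Step 1: frozen systems.* Fix numbers $\tilde a_\tau,\tilde b_\tau\in[0,1]$ for $s\le\tau\le t$. In the conditional case, also fix labels $\tilde k_\tau$ for $s<\tau\le t$.

Start an auxiliary system from the true particles $X_s^1,\dots,X_s^N$. At time $\tau$, let $\tilde S_\tau^i$ be its cumulative potentials and allocate children using
$$\tilde K_\tau^i=\#\{1\le j\le N:\tilde a_\tau+(j-1)\tilde b_\tau<\tilde S_\tau^i\}.$$
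Child $j$ moves using $V_{\tau+1}^j$, except that child $\tilde k_{\tau+1}$, if present, is pinned. The population may fall below $N$.

Define the descendant counts $\tilde n(i)$ as before. Let $\tilde r^i$ be $\tilde b_t\tilde K_t^i-\tilde S_t^i$ clipped to $[-1,1]$, and set
$$\tilde F=\sum_i\xi_s^i\,\tilde r^{\tilde n(i-1)}.$$

Let $\mathcal G_i$ be generated by $\mathcal H_s$, the states $X_s^1,\dots,X_s^i$, and all $V_\tau^j$ with $\tau>s$. By induction on $\tau$, the number and states of the frozen descendants of the first $i$ particles are $\mathcal G_i$-measurable. Hence $\tilde r^{\tilde n(i-1)}$ is $\mathcal G_{i-1}$-measurable. Also $\mathbb E[\xi_s^i\mid\mathcal G_{i-1}]=0$ unless $i$ is pinned. The Azuma–Hoeffding inequality gives
$$\mathbb P\big(|\tilde F|>(z+1)\operatorname{osc}f_s\mid\mathcal H_s\big)\le2e^{-z^2/(2N)}. \tag{8}$$

*Step 2: a finite family reproduces the filter.* Put $\sigma=e^{-y}/(16\ell N^5)$. Say that a *near tie* occurs at time $\tau$ if
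$$|(j-1+U_\tau)b_\tau-S_\tau^i|\le N\sigma\quad\text{for some }0\le i\le N,\ 1\le j\le N.$$
Given the history through the time-$\tau$ states, $U_\tau$ has density at most $2N$. If $b_\tau\ge1/N$, each of the at most $2N^2$ pairs $(i,j)$ excludes an interval of offsets of length at most $2N^2\sigma$. So the probability of a near tie at some $\tau\in[s,t]$ with $b_\tau\ge1/N$ is at most $8\ell N^5\sigma=e^{-y}/2$.

Suppose there are no near ties. Round $U_\tau b_\tau$ and $b_\tau$ down to multiples of $\sigma$ to obtain $\tilde a_\tau$ and $\tilde b_\tau$, and take $\tilde k_\tau=k_\tau$. Each point $(j-1+U_\tau)b_\tau$ moves by at most $N\sigma$. By induction on $\tau$, this frozen system has exactly the true states and genealogy. Its remainders are within $N\sigma$ of the true ones, so
$$|F_{s,t}-\tilde F|\le N^2\sigma\operatorname{osc}f_s\le\operatorname{osc}f_s.$$
The rounded parameters lie in a deterministic set of size at most $\mathcal N=(N(1+1/\sigma)^2)^\ell$.

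*Step 3: reflection.* Reverse the labels in every generation. In the absence of ties, the reversed system follows Definition 3.1 with offsets $1-U_\tau$. Its cumulative counts are $N-K_\tau^{N-i}$ and its remainders are $-r_\tau^{N-i}$. Its forward sum is therefore $-B_{s,t}$. Steps 1 and 2 apply to it with the same near-tie event.

Take $z^2=2N(y+\log(8\mathcal N))$ in (8). A union bound over both directions and all parameters costs at most $e^{-y}/2$. Since $\log(8\mathcal N)\le C\ell(y+\log(N\ell))$, the lemma follows. ∎

When all potentials are at least $1/\kappa$, the condition on $b_\tau$ holds automatically. Integrating the tail gives, for $q\ge1$,
$$\mathbb E\big[(|F_{s,t}|+|B_{s,t}|)^q\mid\mathcal H_s\big]^{1/q}\le C\operatorname{osc}(f_s)\sqrt{N\ell\,(q+\log(N\ell))}. \tag{9}$$

### A.3 On concentration for every model (proof of Theorem 3.2)

All test functions in (4) are bounded by $1$, and $Z_s^N\le1$. Consider the resampling term at time $s$.

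If $b_\tau<1/N$ for some $\tau\le s$, the term has absolute value at most $2Z_s^Nb_s\le2/N$. Otherwise we use (7) and Lemma A.1 with $y=\log(Ct^2/\delta)$. Summing $\sqrt\ell$ over $\ell\le t$ bounds the term by $Ct^{3/2}\sqrt{\log(Nt/\delta)/N}$.

Hoeffding's inequality handles the mutation terms. After a union bound, with probability at least $1-\delta$,
$$|\gamma_t^N(g)-\gamma_t(g)|\le Ct^{5/2}\sqrt{\log(Nt/\delta)/N}\qquad\text{for }g\in\{f,1\}.$$
The theorem follows from the identity
$$Z_t\big(\eta_t^N(f)-\eta_t(f)\big)=\gamma_t^N(f)-\gamma_t(f)-\eta_t^N(f)(Z_t^N-Z_t).\qquad∎$$

### A.4 Removing the logarithm with paired weights

Assume (S) and $G_t\ge1/\kappa$. Condition on $\mathcal H_t$ and drop the time index. Let $\mathbb E_0$ denote expectation when the states have their usual law, possibly with one pinned, and $U$ is uniform and independent of them. Let $d(i,j)=\min(|i-j|,N-|i-j|)$.

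**Lemma A.2.** *For every measurable $\Phi$ with $|\Phi|\le1$,*
$$\big|\mathbb E_0[\Phi(X^i,X^j,b)\,\Delta^i\Delta^j]\big|\le C\rho^{d(i,j)}.$$

*Proof.* Since $|\Delta|\le1$, we may assume $i<j$ and $d=d(i,j)\ge3$. Put $\Theta=(S^{j-1}-S^i)/b$. By (1), integrating $\Delta^i\Delta^j$ over $U$ gives
$$c(\Theta)=\int_0^1\Delta(\theta,w^i)\,\Delta(\theta-w^i-\Theta,w^j)\,d\theta.$$
For fixed $w^i,w^j$, the function $c$ is $1$-periodic, is bounded by $1$ and has mean zero.

At least $d-1$ labels lie strictly between $i$ and $j$, and at least $d-1$ lie outside $[i,j]$. Form $d-2$ disjoint pairs of unpinned labels, each with one label inside and one outside. By (S), we may generate each of their potentials by tossing a coin with success probability $\alpha$. On success the potential is uniform on an interval of length $\alpha$, and otherwise it follows the residual law.

Reveal $X^i$, $X^j$ and all the coins. For each pair with two successes, reveal only the sum of its two potentials. Reveal every other potential. This determines $b$, $w^i$, $w^j$ and $\Phi$.

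The unrevealed inside potentials are now independent, and each is uniform on an interval. For a pair with two successes, that interval has length at least $\alpha/2$ with probability $3/4$. Call such a pair *good*. The number $g$ of good pairs is binomial with parameters $d-2$ and $3\alpha^2/4$.

As $b\le1$, each good pair contributes to $\Theta$ an independent uniform variable on an interval of length at least $\alpha/2$. Its Fourier coefficient at an integer $k\ne0$ has modulus at most
$$\min\Big(\rho_0,\frac2{\pi\alpha|k|}\Big),\qquad \rho_0=\sup_{z\ge\pi\alpha/2}\frac{|\sin z|}z<1.$$
If $g\ge1$, Parseval's identity shows that the conditional density of $\{\Theta\}$ is within $C\rho_0^{g}$ of $1$ in $L^2[0,1]$. The conditional mean of $c(\Theta)$ is therefore at most $C\rho_0^g$ in modulus, and this also holds for $g=0$. Finally,
$$\mathbb E_0\,\rho_0^g=\big(1-\tfrac34\alpha^2(1-\rho_0)\big)^{d-2}.\qquad∎$$

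**Corollary A.3.** *For both filters,*
$$\mathbb E[R_t(f)^2\mid\mathcal H_t]\le C\|f\|^2/N,\qquad \big|\mathbb E[R_t(f)\mid\mathcal H_t]\big|\le C\|f\|/N. \tag{10}$$

*Proof.* We have $R_t(f)=N^{-1}\sum_i bf(X^i)\Delta^i$. The second moment is at most $(1+\kappa)\mathbb E_0R_t(f)^2$. Expand the square, apply Lemma A.2 and use $\sum_j\rho^{d(i,j)}\le C$.

The mean vanishes in the ordinary filter. In the conditional filter with pinned label $k$, it equals
$$\mathbb E_0\Big[R_t(f)\Big(1+\frac{\Delta^k}{w^k}\Big)\Big]=\frac1N\sum_i\mathbb E_0\Big[\frac{b^2f(X^i)}{G(X^k)}\,\Delta^i\Delta^k\Big].$$
Lemma A.2 bounds its modulus by $C\|f\|/N$. ∎

### A.5 On time-uniform stability (proof of Theorem 3.3)

By (6), the oscillation in (9) is at most $C\rho^\ell\|f\|$. Sum over $\ell$ in (7), and then use (3) and (5). For every $s$ and bounded $g$, we obtain
$$\|L_s(g)\|_{L^q}\le C\|g\|\sqrt{(q+\log N)/N}. \tag{11}$$
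Under (S), (10) gives instead $\|L_s(g)\|_{L^2}\le C\|g\|/\sqrt N$.

We now use the classical telescoping argument (Del Moral and Guionnet, 2001). Put $\nu_0=\eta_0$, $b_{-1}=1$ and $\nu_s=\eta_{s-1}^NQ_s$, so that $b_{s-1}\eta_s^N=\nu_s+L_s$. Then
$$\eta_t^N(f)-\eta_t(f)=\sum_{s=0}^t\left[\frac{\eta_s^N(Q_{s,t}f)}{\eta_s^N(h_{s,t})}-\frac{\nu_s(Q_{s,t}f)}{\nu_s(h_{s,t})}\right].$$
For the $s$th term, let $h=h_{s,t}/\|h_{s,t}\|$, and let $p$ be $Q_{s,t}f/h_{s,t}$ minus its infimum. That term equals
$$\frac{L_s(hp)-L_s(h)\,\nu_s(hp)/\nu_s(h)}{b_{s-1}\,\eta_s^N(h)}. \tag{12}$$
By (6), the denominator is at least $1/C$ and $\|p\|\le C\rho^{t-s}$. Minkowski's inequality and (11) give
$$\|\eta_t^N(f)-\eta_t(f)\|_{L^q}\le C\sqrt{(q+\log N)/N}.$$
Under (S), the $L^2$ bound is $C/\sqrt N$. Taking $q=2$ proves the first claim. Markov's inequality with $q=\max(1,\log(1/\delta))$ proves the second. ∎

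### A.6 On the likelihood estimate (proof of Theorem 4.1)

Write $h_t=h_{t,T}$ and define the $\mathcal H_t$-measurable variables
$$\mu_t=\frac1N\sum_jM_th_t(\hat X_{t-1}^j),\qquad Y_t=\frac{Z_t^N\mu_t}{Z_T}.$$
Then $Y_0=1$ and $Y_T=Z_T^N/Z_T$. By (2),
$$Y_{t+1}=Y_t(1+\varepsilon_t),\qquad \varepsilon_t=\frac{D_t(h_t)+R_t(M_{t+1}h_{t+1})}{\mu_t}.$$
We have $h_t\le M_{t+1}h_{t+1}\le\kappa h_t$ and, by (6), $\|h_t\|/C\le\mu_t\le\|h_t\|$. In particular, $1+\varepsilon_t=b_t\mu_{t+1}/\mu_t$ lies in $[1/C,C]$.

#### A.6.1 Spread-out weights

Under (S), (5) and (10) bound both $|\mathbb E[\varepsilon_t\mid\mathcal H_t]|$ and $\mathbb E[\varepsilon_t^2\mid\mathcal H_t]$ by $C/N$. Hence, for both filters,
$$\mathbb EY_t^2\le(1+C/N)^t. \tag{13}$$

#### A.6.2 General weights

In the ordinary filter, $\mathbb E[\varepsilon_t\mid\mathcal H_t]=0$. Put $v_t=\mathbb E[\varepsilon_t^2\mid\mathcal H_t]$. Since $\varepsilon_t$ is bounded, $\mathbb E[(1+\varepsilon_t)^4\mid\mathcal H_t]\le e^{Cv_t}$. Therefore $\mathbb E[Y_T^4e^{-C\sum_tv_t}]\le1$, and Cauchy–Schwarz gives
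$$\mathbb EY_T^2\le\Big(\mathbb E\,e^{C\sum_{t<T}v_t}\Big)^{1/2}. \tag{14}$$

Apply (7) with $f=M_{t+1}h_{t+1}$. For $1\le\ell\le t+1$ and $s=t-\ell+1$, define
$$\zeta_{t,\ell}=\mathbb E\left[\Big(\frac{|F_{s,t}|+|B_{s,t}|}{N\operatorname{osc}f_s}\Big)^2\ \Big|\ \mathcal H_t\right]\in[0,4],$$
with $0/0=0$. By (5), (6), (9) and Cauchy–Schwarz,
$$v_t\le\frac CN+C\sum_\ell\rho^\ell\zeta_{t,\ell},\qquad \mathbb E[\zeta_{t,\ell}\mid\mathcal H_{t-\ell+1}]\le\frac{C\ell^2\log N}N. \tag{15}$$

It remains to bound $\mathbb E\exp(C_1\sum_\ell\rho^\ell\sum_t\zeta_{t,\ell})$ for a constant $C_1$. For each $\ell$, split the times into $\ell$ residue classes modulo $\ell$. The numbers $a_\ell=2C_1\ell^3\rho^\ell$ are bounded, so $e^{a_\ell\zeta}\le1+Ca_\ell\zeta$ for $\zeta\in[0,4]$. Within a class $\mathcal T$, all terms preceding $\zeta_{t,\ell}$ are $\mathcal H_{t-\ell}$-measurable. Successive conditioning and (15) give
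$$\mathbb E\exp\Big(a_\ell\sum_{t\in\mathcal T}\zeta_{t,\ell}\Big)\le\exp\Big(Ca_\ell|\mathcal T|\,\frac{\ell^2\log N}N\Big).$$
Apply Hölder's inequality with exponent $2\ell^3$ for each class. This is permitted because $\sum_\ell\ell/(2\ell^3)<1$. The resulting bound is
$$\exp\Big(C\sum_\ell\rho^\ell\ell^2\cdot\frac{T\log N}N\Big).$$
The series converges, so (14) yields the second-moment claim.

#### A.6.3 The variational gap

Since $1+\varepsilon_t\ge1/C$, we have $-\log(1+\varepsilon_t)\le-\varepsilon_t+C\varepsilon_t^2$. The bounds above give $\mathbb E\varepsilon_t^2\le C\lambda_N/N$. Summing over $t$ shows that $-\mathbb E\log Y_T\le CT\lambda_N/N$.

The KL inequality is the usual auxiliary-variable bound (Naesseth et al., 2018). Reweight the joint law of the filter and the selected particle by $Y_T$. The selected path then has law $\pi$, as (16) below verifies. Data processing gives $\mathrm{KL}(q^N\|\pi)\le-\mathbb E\log Y_T$. ∎

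### A.7 On particle Gibbs (proof of Theorem 4.3)

#### A.7.1 Invariance

Let $\mathsf Q$ be the law of the states and offsets $\omega$ of the ordinary filter, run until the time-$(T-1)$ states are drawn. Now draw $x\sim\pi$ and run the conditional filter. The pair $(\omega,k_{T-1})$ determines all the earlier pinned labels.

Relative to $\mathsf Q$, the reference path contributes the factor $Z_T^{-1}\prod_{t<T}G_t(X_t^{k_t})$. The label $k_0$ contributes $1/N$, and each pair $(U_t,k_{t+1})$ contributes $1/w_t^{k_t}$. So $(\omega,k_{T-1})$ has law
$$\mathsf Q(d\omega)\;\frac{Z_T^N}{Z_T}\;\frac{G_{T-1}(X_{T-1}^{k_{T-1}})}{Nb_{T-1}}. \tag{16}$$
Given $\omega$, the last label is distributed in proportion to $G_{T-1}$. Redrawing it preserves the law of its path, so $\pi P=\pi$.

If $\sup_x\|P(x,\cdot)-\pi\|_{\rm TV}\le\epsilon$, then $P$ contracts total variation by a factor $2\epsilon$. It therefore suffices to bound $|Pf(x)|$ uniformly over $x$ and over $f$ with $\|f\|\le1$ and $\pi(f)=0$.

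From here on, regard each particle as its whole ancestral path. This is again a Feynman–Kac model, with pinned state $x_{0:t}$ at time $t$. It inherits the lower bound on the potentials, the first bound in (6), and condition (S) when that is assumed. We have
$$Pf(x)=\mathbb E\big[\eta_{T-1}^N(G_{T-1}f)/b_{T-1}\big]. \tag{17}$$

#### A.7.2 General weights

For $s<T$, equations (3), (5), (7) and (9) give
$$\mathbb E|L_s(g)|\le C\|g\|\,T^{3/2}\sqrt{\log(NT)/N},$$
without any decay of oscillations. Apply the decomposition (12) at time $T-1$ to $G_{T-1}f$, which has mean zero under $\eta_{T-1}$. Use only $\|p\|\le2$ and the lower bound on the denominator. Summing the $T$ terms and using $b_{T-1}\ge1/\kappa$ in (17) yields
$$|Pf(x)|\le CT^{5/2}\sqrt{\log(NT)/N}.$$

#### A.7.3 Spread-out weights

We may assume $N\ge T$. For a path function $\varphi$ with $\|\varphi\|\le1$, put
$$W(\varphi)=\frac{\gamma_{T-1}^N(G_{T-1}\varphi)}{Z_T}-\pi(\varphi),\qquad g_t=Q_{t,T-1}(G_{T-1}\varphi).$$
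By (4), $W(\varphi)=\sum_{t<T}I_t$, where
$$I_t=\frac{Z_t^N}{Z_T}\big[D_t(g_t)+R_t(M_{t+1}g_{t+1})\big]$$
and the resampling term is omitted for $t=T-1$.

We have $|g_t|\le h_t$, $|M_{t+1}g_{t+1}|\le\kappa h_t$ and $Z_t^N\|h_t\|/Z_T\le CY_t$. So (5) and (10) give
$$\big|\mathbb E[I_t\mid\mathcal H_t]\big|\le CY_t/N,\qquad \mathbb E[I_t^2\mid\mathcal H_t]\le CY_t^2/N.$$
By (13), $\mathbb EY_t^2\le C$. Splitting each $I_t$ into its conditional mean and a martingale difference, we obtain
$$|\mathbb EW(\varphi)|\le CT/N,\qquad \mathbb EW(\varphi)^2\le CT/N. \tag{18}$$

Write $W=W(f)$ and $Y=Y_T$, so that $W(1)=Y-1$ and $|W|\le Y$. By (17), $Pf(x)=\mathbb E[W/Y]$. Now use the identity
$$\frac WY=W+W(1-Y)+\frac WY(1-Y)^2.$$
By (18) and Cauchy–Schwarz, each of the three terms has expectation at most $CT/N$ in modulus. ∎

### A.8 What about the known counterexamples?

The examples of Douc et al. (2005) and Gerber et al. (2019) prescribe the order of the input particles, for instance by alternating two states. They show that no useful bound holds conditionally on an arbitrary current population. Lemma A.1 averages over the earlier mutations that produced the population, and Lemma A.2 averages over the latest one. Our results are therefore consistent with those examples, and show that the filter rarely generates an ordering that is harmful for a given test function.
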